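# Bandits with Interrupts on Arbitrary Task Sequences: The Optimal Fraction of the Static Reward Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the bandits with interrupts (BwI) problem of Cayci, Eryilmaz and Srikant, in which a controller repeatedly starts one of $K$ task types and abandons the task if it runs too long. For iid tasks, the best static reward rate can be learned. We determine how much of this rate can be guaranteed, at all large horizons simultaneously, when an adversary chooses the completion times. The benchmark is the rate of the best fixed arm and interrupt time on the same tasks.

Suppose that no task is shorter than the earliest interrupt time, and that rewards are iid with finite mean and independent of the completion times. For every finite set of finite interrupt times, a policy with censored bandit feedback attains the fraction $25/52$ of the benchmark. No larger constant holds for all such sets, even with one arm, unit rewards and full feedback. If a task can be interrupted at any time after the earliest one, the optimal fraction is an explicit constant, approximately $0.4891$. If rewards in $[0,1]$ are also adversarial, the optimal fraction falls to $\Theta(H^{-1/2})$ for one arm and $\Theta(H^{-1})$ for two or more. Here $H$ is the ratio of the largest to the smallest interrupt time.

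**Keywords:** multi-armed bandits; online learning; task interruption; reward rate; competitive ratio

## 1 INTRODUCTION

A server that cannot predict the length of its tasks can protect its throughput with a timeout. Cayci, Eryilmaz and Srikant [6] formulated the joint choice of task type and timeout as a bandit problem, and gave logarithmic regret bounds. Their arms are renewal processes, so completion times are iid. In the applications that motivate the model, however, channels fade and workloads shift. We ask how far the guarantee extends when the renewal assumption is removed.

The difficulty is that the controller decides how much time each part of the task sequence receives. This has two consequences:

1. Waiting for slow tasks is risky even when it is currently the only way to earn a reward. If fast tasks follow, a short timeout looks far better in hindsight, and the time spent cannot be recovered.
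2. The controller must therefore ration its waiting time, whereas a static policy has no such constraint. The static policy may happen to spend its time on the most productive part of the sequence.

We show that the first effect alone limits the controller to one half of the best static rate. The second lowers the limit to $25/52$, and there is no further loss.

### 1.1 Related Work

The BwI model was introduced in [6], and extended in [7] to continuous sets of restart times and to rewards correlated with completion times. A related model with censored resource consumption appears in [3]. These works assume iid tasks. The universal restart strategy of [11] is optimal up to a logarithmic factor for a single success. Adversarial learning is applied to restart schedules in [8, 15], with objectives that add over problem instances.

The closest work on our criterion is that of Mannor and Shimkin [12]. They study reward per unit time in repeated games with variable stage durations. They show that the rate of the best fixed action is unattainable in general, and they identify weaker attainable targets. We determine the optimal fraction of that rate for games generated by interrupts. To our knowledge, no fraction independent of the range of the interrupt times was known.

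Adversarial bandits with knapsacks use a different benchmark, the best fixed mixture under a budget. The known fractions vanish logarithmically in the horizon [9], or equal the budget per round divided by the largest cost [2, 5]. With the budget used below, the latter is of order $1/H$.

Our algorithm is assembled from known parts: the virtual queue and lookahead analysis of Neely [14], and Exp3.P [1, 4]. Its guarantee is a form of the convex-hull target for constrained online learning in [13]. The two-point estimate in Lemma 4.3 is a case of an inequality of Karamata [10]. What is new is the sharp comparison of this target with the static reward rate, together with the matching constructions.

### 1.2 Contributions

The first three results assume that no task is shorter than the earliest interrupt time, and that rewards are iid and independent of the completion times.

- We prove that a waiting budget of $27/25$ per task, spent optimally within each block of any partition of the tasks, earns per task at least the best static rate (Section 4).
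- We give a policy, `Pace-BwI`, that attains the fraction $25/52$ for every finite set of finite interrupt times, and $\alpha_c\approx0.4891$ for continuous interrupt times (Section 5 and Theorem 6.1).
- We prove that neither constant can be improved (Theorem 6.2).
- We show that no universal constant survives adversarial rewards, and determine the optimal order in $H$ (Theorem 6.3).

### 1.3 Notation

We write $a\wedge b=\min\{a,b\}$, $a\vee b=\max\{a,b\}$ and $a^+=a\vee0$. The indicator of an event $E$ is $\mathbb I_E$.

## 2 PROBLEM FORMULATION

There are $K$ arms. In epoch $n$, an adversary chooses finite completion times $X_n^{(1)},\dots,X_n^{(K)}$. It may use the whole past, but not the controller's current decision. The controller chooses, possibly at random, an arm $I_n$ and an interrupt time $B_n\in\mathcal B$. It observes the completion time and reward of the chosen task if the task finishes by $B_n$. Otherwise it learns only that the task did not finish.

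After $N$ epochs, the cumulative reward and elapsed time are
$$
W_N=\sum_{n\le N}R_n^{(I_n)}\mathbb I_{\{X_n^{(I_n)}\le B_n\}},\qquad T_N=\sum_{n\le N}\big(X_n^{(I_n)}\wedge B_n\big).
$$
We take the earliest interrupt time as the unit of time.

**Assumption 1 (Interrupt Times).** All completion times are at least $1$, and one of the following holds:

- **(F)** $\mathcal B=\{b_1,\dots,b_L\}$, where $L\ge2$ and $1=b_1<\dots<b_L=H<\infty$.
- **(C)** $\mathcal B=[1,\infty]$.

For example, (F) describes a slotted system in which a task can be dropped after its first slot. If completion times are bounded by $H$, the interrupt time $H$ is the option $b_L=\infty$ of [6]. We call the part of an epoch after its first time unit the *waiting time*.

**Assumption 2 (Rewards).** For each $k$, the reward $R_n^{(k)}\ge0$ has a fixed unknown distribution with finite mean $w_k$. The rewards of epoch $n$ are independent of the past, the current completion times and the current decision.

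**Definition 2.1 (Static Reward Rate).** Let
$$
r_N^{(k)}(b)=\frac{\sum_{n\le N}w_k\,\mathbb I_{\{X_n^{(k)}\le b\}}}{\sum_{n\le N}\big(X_n^{(k)}\wedge b\big)},\qquad r_N^*=\max_k\,\sup_{b\in\mathcal B}\,r_N^{(k)}(b).\tag{1}
$$

For iid tasks, $r_N^{(k)}(b)$ converges to the renewal reward rate of [6].

**Definition 2.2 (Competitive Policy).** A policy is *$\alpha$-competitive* if, against every adversary,
$$
\liminf_{N\to\infty}\Big(\frac{W_N}{T_N}-\alpha\,r_N^*\Big)\ge0\quad\text{almost surely}.
$$

The policy is not given a horizon, and it is compared with the static policies on the same $N$ epochs. The case $\alpha=1$ is the counterpart of sublinear regret.

## 3 NOTABLE EXAMPLES

Both examples have one arm, unit rewards and $\mathcal B=\{1,H\}$.

**(1) Recovery from congestion.** A link delivers $n$ packets in time $H$ each, and then $\delta n$ packets in time $1$ each.

**Proposition 3.1.** *Let $c$ and $a$ be the values of $W_N/(T_Nr_N^*)$ at $N=n$ and $N=(1+\delta)n$, respectively. On every run of every policy,*
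$$
a\le(1+\delta)\Big(1-c+\frac{1+1/\delta}{H}\Big).
$$

*Proof.* We have $r_n^*=1/H$, $c\le1$ and $T_n=n+(H-1)W_n$. Hence $n/T_n=1-c(1-1/H)\le1-c+1/H$. The final rate of the policy is at most $(W_n+\delta n)/T_n\le1/H+\delta n/T_n$. The interrupt time $1$ has final rate $\delta/(1+\delta)$. Dividing gives the claim. □

A policy with sublinear regret on iid tasks has $c\to1$ in probability. With $\delta=1$, a single change point leaves it with at most $4/H+o(1)$ of the benchmark. With $\delta\approx H^{-1/2}$, every policy has $a+c\le1+O(H^{-1/2})$. Thus no universal fraction exceeds $1/2$.

**(2) A change in variability.** The first third of the tasks have length $H$. Among the rest, one quarter have length $2$ and three quarters have length $5H$. For large $H$, the two parts have rates $1$ and $1/3$ under the interrupt time $H$, in units of $1/H$.

Spending equal time on every task gives the rate $\frac13+\frac23\cdot\frac13=\frac59$. The static policy spends more time per task on the first part, and obtains
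$$
\frac{\frac13+\frac23\cdot\frac14}{\frac13+\frac23\cdot\frac34}=\frac35=\frac{27}{25}\cdot\frac59 .
$$
The next section shows that this example is extremal.

## 4 ACHIEVABLE REWARD WITH KNOWN BLOCK STATISTICS

A *block* is a nonempty finite set of epochs. Within a block, let $F_k(b)$ be the fraction of epochs with $X_n^{(k)}\le b$. Let $D_k(b)$ be the average of the waiting times $(X_n^{(k)}\wedge b)-1$.

**Definition 4.1 (Paced Value).** For a budget $\beta\ge1$, the paced value of a block is
$$
G=\max_k\ \sup_{b\in\mathcal B,\ b<\infty}\ w_kF_k(b)\,\frac{\beta}{\beta\vee D_k(b)}.\tag{2}
$$

To interpret (2), use $(k,b)$ with probability $\beta/(\beta\vee D_k(b))$, and otherwise interrupt at time $1$. The expected waiting time per task is then at most $\beta$.

The required budget is determined by the functions
$$
m_f(u)=\frac1{1+u},\qquad m_c(u)=\frac{1-e^{-u}}{u},\qquad m_c(0)=1,
$$
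$$
\Psi(u,v)=\Big(\frac{1+\sqrt{uv}}{\sqrt u+\sqrt v}\Big)^2=1+\frac{(1-u)(1-v)}{(\sqrt u+\sqrt v)^2}.
$$
We set $m=m_f$ in case (F) and $m=m_c$ in case (C). In both cases $m$ is nonincreasing, while $u\,m(u)$ is nondecreasing and at most $1$. Define
$$
\beta_*=\max_{0\le u\le1}\Psi\big(u,m(u)\big),\qquad\alpha_*=\frac1{1+\beta_*}.\tag{3}
$$

**Lemma 4.2 (The Constants).** *In case (F), the maximum in (3) is attained at $u=1/3$, and $\beta_*=27/25$, $\alpha_*=25/52$. In case (C), it is attained in $[1/4,1)$.*

The proof is in Appendix A. We write $\alpha_c$ for the value of $\alpha_*$ in case (C). Numerically, $\beta_*\approx1.0446$ and $\alpha_c\approx0.4891$. The proofs do not use these decimals.

The next lemma bounds the advantage of weighting blocks by their duration. There, $\rho$ plays the role of a rate and $d$ that of a duration.

**Lemma 4.3 (Time Averages and Task Averages).** *Let $(\rho,d)$ be a random pair with finitely many values, such that $\rho\ge0$, $m(\rho)\le d\le1$ and $\rho d\le1$. Then*
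$$
\mathbb E[\rho d]\le\beta_*\,\mathbb E[\rho]\,\mathbb E[d].
$$

*Proof.* Put $\ell=\mathbb E[\rho d]/\mathbb E[d]$. Minimize $\mathbb E[\rho]$ over distributions on the same support with $\mathbb E[(\rho-\ell)d]=0$. This linear program has two equality constraints, so it has a minimizer with at most two atoms.

It therefore suffices to treat atoms $(\rho_1,d_1)$ and $(\rho_2,d_2)$ with probabilities $f$ and $1-f$, where $\rho_1\ge\rho_2$. Unless $0<f<1$, $\rho_1>\rho_2$ and $d_1>d_2$, the covariance is nonpositive and we are done.

Let $u=\rho_2/\rho_1$ and $v=d_2/d_1$. Then
$$
\frac{\mathbb E[\rho d]}{\mathbb E[\rho]\mathbb E[d]}
=1+\frac{f(1-f)(1-u)(1-v)}{(f+(1-f)u)(f+(1-f)v)}\le\Psi(u,v).\tag{4}
$$
Indeed, by the Cauchy–Schwarz inequality the denominator is at least $f(1-f)(\sqrt u+\sqrt v)^2$, with equality when $f/(1-f)=\sqrt{uv}$.

If $\rho_1\le1$, then $v\ge d_2\ge m(\rho_2)\ge m(u)$. If $\rho_1>1$, then $d_1\le1/\rho_1$ gives $v\ge\rho_1m(u\rho_1)\ge m(u)$. Since $\Psi(u,\cdot)$ is nonincreasing on $(0,1]$, we conclude that $\Psi(u,v)\le\Psi(u,m(u))\le\beta_*$. □

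The main result of this section is deterministic.

**Proposition 4.4 (Paced Value Dominates the Static Rate).** *Let Assumption 1 hold and let $\beta\ge\beta_*$. Partition the first $N$ epochs into blocks with sizes $n_j$ and paced values $G_j$. Then*
$$
\sum_jn_jG_j\ge Nr_N^*.
$$

*Proof.* Let $\mathbb E$ denote the average over blocks with weights $n_j/N$. Fix an arm $k$ and a finite $b\in\mathcal B$. This covers $b=\infty$ in case (C), since a large finite interrupt time has the same effect on $N$ tasks. Drop the index $k$, and put
$$
y=b-1,\qquad F=F(b),\qquad D=D(b),\qquad g=\sup_{t\in\mathcal B,\ t\le b}\frac{\beta F(t)}{\beta\vee D(t)}.
$$
Since $G\ge w_kg$, it is enough to show that
$$
\mathbb E[F]\le\mathbb E[g]\,\big(1+\mathbb E[D]\big).\tag{5}
$$

*Case 1: $y\le\beta$.* Here $D\le\beta$, so $g\ge F$ and (5) holds.

*Case 2: $\mathbb E[F]\ge1/\beta$.* We have $g\ge F/(1+D/\beta)$. By the Cauchy–Schwarz inequality and $F\le1$,
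$$
\mathbb E[F]^2\le\mathbb E[g]\,\mathbb E\big[F(1+D/\beta)\big]\le\mathbb E[g]\big(\mathbb E[F]+\mathbb E[D]/\beta\big)\le\mathbb E[g]\,\mathbb E[F]\big(1+\mathbb E[D]\big).
$$

*Case 3: $y>\beta$ and $\mathbb E[F]<1/\beta$.* In each block define, for $1\le t\le b$,
$$
d(t)=\frac{\beta+(1-\beta/y)D(t)}{y},\qquad d=d(b),\qquad\rho_0=\sup_{t\in\mathcal B,\ t\le b}\frac{F(t)}{d(t)}.
$$
Since $0\le D(t)\le y$, we have $\beta\vee D(t)\le y\,d(t)\le y$. Hence $d\le1$ and $g\ge\beta\rho_0/y$.

We claim that $d\ge m(\rho_0)$. Every unfinished task waits for time $y$, so
$$
d\ge D/y\ge1-F\ge1-\rho_0d.
$$
This proves the claim in case (F), and also when $\rho_0=0$.

In case (C), put $z(t)=1-\rho_0d(t)$, so that $z(t)\le1-F(t)$ on all of $[1,b]$. From $D(t)=\int_1^t(1-F(s))\,ds$ we obtain, almost everywhere,
$$
z'(t)\le-\frac{\rho_0(1-\beta/y)}{y}\,z(t).
$$
Therefore $z(b)\le(1-\rho_0\beta/y)\,e^{-\rho_0(1-\beta/y)}\le e^{-\rho_0}$, which is the claim.

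Now let $\rho=\rho_0\wedge(1/d)$. Then $F\le\rho d\le1$. We still have $d\ge m(\rho)$, because $u\,m(u)\le1$. Lemma 4.3 gives
$$
\mathbb E[F]\le\beta\,\mathbb E[\rho]\,\mathbb E[d]\le\mathbb E[g]\cdot y\,\mathbb E[d].
$$
Finally, $\mathbb E[D]/y\ge1-\mathbb E[F]>1-1/\beta$. Thus $y\,\mathbb E[d]=\beta+\mathbb E[D]-\beta\,\mathbb E[D]/y<1+\mathbb E[D]$, and (5) follows. □

**Remark 1.** In case (C), a concentration of early completions can be exploited by an earlier interrupt. The differential inequality expresses this, and its extremal case is the exponential distribution, which is the barrier case of [6]. This is why the two constants differ.

## 5 ALGORITHM DESIGN

By Proposition 4.4, it suffices to collect the paced values while waiting $\beta$ per task on average. We enforce the budget through a price on waiting time, which is proportional to the accumulated overspending.

We use the following published result on Exp3.P ([1]; see [4, Section 3.2] for this form). For $A\ge2$ actions, $n$ rounds and $\eta\in(0,1/2]$, against any adaptive sequence of gains in $[0,1]$, its regret relative to the best fixed action is at most $C\sqrt{nA\log(A/\eta)}$ with probability at least $1-\eta$. The constant $C$ is universal.

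Block $j=1,2,\dots$ consists of $j$ consecutive epochs. It uses a reward cap $M_j$ and a finite set $\mathcal B_j\subseteq\mathcal B$ with largest element $H_j$. Let $h_j=1+\lceil\log(j+1)\rceil$.

- In case (F), $\mathcal B_j=\mathcal B$. In case (C), $\mathcal B_j=\{1,1+1/h_j,1+2/h_j,\dots,h_j\}$.
- We take $M_j=h_j$, or $M_j=1$ if the rewards are known to lie in $[0,1]$.

**Definition 5.1 (`Pace-BwI`).** The parameters are $\beta\ge1$ and $\eta\in(0,1)$. Set $Q_1=0$. In block $j$, do the following.

1. Set $V_j=H_jj^{3/2}$ and the price $\lambda_j=Q_j/V_j$.
2. If $\lambda_j\ge M_j$, use arm 1 with interrupt time $1$ throughout the block.
3. Otherwise, run a fresh copy of Exp3.P with failure probability $\eta/(4j^2)$ on the pairs $(k,b)$ with $b\in\mathcal B_j$. Use the gains
$$
(R_n^{(k)}\wedge M_j)\,\mathbb I_{\{X_n^{(k)}\le b\}}-\lambda_j\big((X_n^{(k)}\wedge b)-1\big),
$$
rescaled from $[-M_j(H_j-1),M_j]$ to $[0,1]$.
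4. With $S_j$ the total waiting time in the block, set $Q_{j+1}=(Q_j+S_j-\beta j)^+$.

The gain of the chosen pair can be computed from the censored feedback.

## 6 PERFORMANCE ANALYSIS

### 6.1 Guarantee for Pace-BwI

**Theorem 6.1 (Achievable Fraction).** *Let Assumptions 1 and 2 hold, and let $\beta\ge\beta_*$. Against every adversary, `Pace-BwI` satisfies, almost surely,*
$$
W_N\ge Nr_N^*-o(N),\qquad T_N\le(1+\beta)N+o(N).\tag{6}
$$
*In particular, with $\beta=\beta_*$ it is $25/52$-competitive in case (F) and $\alpha_c$-competitive in case (C), for every $K$.*

*In case (F) with rewards in $[0,1]$ and $M_j=1$, the following holds for all $N$ simultaneously with probability at least $1-\eta$:*
$$
\frac{W_N}{T_N}\ge\frac{r_N^*}{1+\beta}-C_\beta\,\frac{H\sqrt{KL\log(KLN/\eta)}}{N^{1/4}}.\tag{7}
$$
*The constant $C_\beta$ depends only on $\beta$.*

The proof is in Appendix B. It shows that the policy collects the paced values of its blocks up to a sublinear error, and then applies Proposition 4.4.

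### 6.2 Limits for Admissible Policies

The impossibility results below use task sequences fixed in advance. They hold even if the controller sees all completion times and rewards after each epoch.

**Theorem 6.2 (Optimality of the Constants).** *Let $K=1$ and let all rewards equal $1$.*

1. *For every $\alpha>25/52$ and all sufficiently large $H$, no policy is $\alpha$-competitive for $\mathcal B=\{1,H\}$. The same holds for $\mathcal B=\{1,H,\infty\}$ with completion times at most $5H$.*
2. *For $\mathcal B=[1,\infty]$, no policy is $\alpha$-competitive for any $\alpha>\alpha_c$.*

The proof, in Appendix C, combines the examples of Section 3. The threat of a burst of short tasks forces the policy to keep within the budget $\beta_*$ at the end of each phase. The equality case of Lemma 4.3 then limits its reward.

We next drop Assumption 2. The adversary now also chooses rewards in $[0,1]$, and $R_n^{(k)}$ replaces $w_k$ in (1).

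**Theorem 6.3 (Adversarial Rewards).** *Under Assumption 1(F), let $\bar\alpha$ be the supremum of the $\alpha$ for which an $\alpha$-competitive policy exists in this model. Then*
$$
\frac1{2\sqrt H}\le\bar\alpha\le\sqrt{\frac8H}\quad\text{if }K=1,\qquad\qquad\frac1H\le\bar\alpha\le\frac4H\quad\text{if }K\ge2.
$$

The proof is in Appendix D. The fraction $1/H$ is attained by ignoring time altogether, so with two arms no policy improves on that guarantee by more than a factor of four.

### 6.3 Discussion

*The price on iid tasks.* Consider case (F) with iid tasks and optimal rate $r^*$. Suppose that an optimal pair has mean epoch length at least $\beta$. Substituting this pair in (2) and using Hoeffding's inequality gives $G_j\ge\beta r^*-o(1)$ almost surely. By (6) and (9), `Pace-BwI` then attains the fraction $\beta/(1+\beta)$.

On such instances, a large $\beta$ gives nearly optimal performance while retaining the fraction $1/(1+\beta)$ on every sequence. The two fractions sum to one. By Proposition 3.1, this sum cannot be improved for large $H$ by any policy whose error vanishes uniformly over sequences, as in (7).

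*Tasks shorter than the first interrupt time.* For one arm with unit rewards, the condition $X_n\ge1$ can be relaxed to $X_n\ge x_0$ for any fixed $x_0>0$. Run `Pace-BwI`, and omit from its updates the epochs with $X_n\le1$.

Suppose that $a$ omitted tasks have total length $c\le a$, and that an interrupt time $b$ has rate $r\le1$ on the other $n$ tasks. Its overall rate is an average of $a/c$ and $r$, with weights $c$ and at least $n$. It is therefore at most $(a+nr)/(c+n)$. By (6), the policy earns at least $a+nr-o(N)$ in time at most $(1+\beta)(c+n)+o(N)$. So the same fractions hold.

## 7 CONCLUSIONS

We determined how much of the static reward rate survives in bandits with interrupts when completion times are arbitrary. Under Assumptions 1 and 2, the best fraction valid for all finite sets of interrupt times is $25/52$, and the best fraction for continuous interrupt times is $\alpha_c$. Adversarial rewards make the fraction polynomially small in $H$. We have not determined the exact fraction for a given finite set, or the optimal error term in (7).

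## A PROOF OF LEMMA 4.2

In case (F), substitute $\sqrt u=\sinh t$ and $z=e^{-t}\le1$. Then
$$
\Psi\big(u,m_f(u)\big)^{-1/2}=\frac{1+\sqrt{u(1+u)}}{\sqrt u+\sqrt{1+u}}=z+\frac{z^{-1}-z^3}{4}.
$$
The derivative in $z$ is $(3z^2-1)(1-z^2)/(4z^2)$. The minimum is thus at $z^2=1/3$, that is, at $u=1/3$. Its value is $5/\sqrt{27}$.

In case (C), put $\phi(u)=\Psi(u,m(u))-1$. This function is continuous on $[0,1]$, vanishes at the endpoints and is positive inside. From $m(u)=\int_0^1e^{-ut}dt$ we get $1-m(u)\le u/2$ and $-m'(u)\ge e^{-u}/2$. For $0<u\le1/4$ we have $\sqrt{m(u)}>0.9$, and
$$
\frac{u\phi'(u)}{\phi(u)}\ge\frac{-u\,m'(u)}{1-m(u)}-\frac u{1-u}-\frac{\sqrt u}{\sqrt u+\sqrt{m(u)}}\ge\frac34-\frac13-\frac5{14}>0.
$$
Hence the maximum lies in $[1/4,1)$. □

## B PROOF OF THEOREM 6.1

Let $w=\max_kw_k$, $A_j=K|\mathcal B_j|$ and $N_J=J(J+1)/2$.

**Step 1: Truncation.** Let $G_j'$ be the paced value of block $j$ computed with $\mathcal B_j$ and the capped means $w_{k,j}=\mathbb E[R_1^{(k)}\wedge M_j]$. We claim that $G_j'\ge G_j-\zeta_j$ for a deterministic sequence $\zeta_j\to0$.

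Capping the rewards costs at most $\max_k(w_k-w_{k,j})$, which tends to zero. In case (C), write $h=h_j$ and consider the two ways of moving $b$ into $\mathcal B_j$.

- Rounding $b\le h$ up to the grid does not decrease $F_k$, and increases $D_k$ by at most $1/h$. The loss in (2) is at most $w/h$.
- Replacing $b>h$ by $h$ does not increase $D_k$, and decreases $F_k$ by at most $1-F_k(h)\le D_k(h)/(h-1)$. The loss is at most $w\beta/(h-1)$.

This proves the claim. In the setting of (7), we may take $\zeta_j=0$.

**Step 2: One block.** Let $Y_j$ be the reward earned in block $j$. We show that, with probability at least $1-\eta/(2j^2)$,
$$
Y_j-\lambda_j(S_j-\beta j)\ge jG_j'-e_j,\qquad e_j=C'M_jH_j\sqrt{jA_j\log(A_jj/\eta)},\tag{8}
$$
where $C'$ is universal. If $\lambda_j\ge M_j$, then $S_j=0$, and the left side is at least $jM_j\ge jG_j'$.

Otherwise, for each pair $(k,b)$, the variables $\big((R_n^{(k)}\wedge M_j)-w_{k,j}\big)\mathbb I_{\{X_n^{(k)}\le b\}}$ are martingale differences bounded by $M_j$. The Azuma–Hoeffding inequality, a union bound over pairs and the Exp3.P guarantee give, with the stated probability,
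$$
Y_j-\lambda_jS_j\ge j\Lambda-e_j,\qquad\Lambda=\max_{k,\ b\in\mathcal B_j}\big(w_{k,j}F_k(b)-\lambda_jD_k(b)\big).
$$
Taking $b=1$ shows that $\Lambda\ge0$. For any pair, put $p=\beta/(\beta\vee D_k(b))$. Then $\Lambda\ge p\Lambda\ge p\,w_{k,j}F_k(b)-\lambda_j\beta$. Maximizing over pairs proves (8).

With probability at least $1-\eta$, (8) holds for all $j$. By the Borel–Cantelli lemma, it almost surely holds for all but finitely many $j$.

**Step 3: Reward.** We have $|S_j-\beta j|\le\beta H_jj$. Squaring the queue update gives
$$
\lambda_j(S_j-\beta j)\ge\frac{Q_{j+1}^2-Q_j^2}{2V_j}-\frac{\beta^2H_j\sqrt j}{2}.
$$
Since $Q_1=0$ and $V_j$ is nondecreasing, the first terms on the right have a nonnegative sum over $j\le J$. When (8) holds for all $j$, we obtain
$$
W_{N_J}\ge\sum_{j\le J}jG_j-\sum_{j\le J}\big(j\zeta_j+e_j+\beta^2H_j\sqrt j\big).\tag{9}
$$
Finitely many exceptional blocks change (9) by a finite amount that does not depend on $J$. The subtracted sum is $o(J^2)$.

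For $N_J\le N<N_{J+1}$, regard the at most $J$ remaining epochs as one more block. Its paced value is at most $w$. Proposition 4.4 gives $\sum_{j\le J}jG_j\ge Nr_N^*-wJ$, which proves the first part of (6).

**Step 4: Time.** The queue grows in block $j$ only if $Q_j<M_jV_j$, and then by at most $H_jj$. Hence $Q_{J+1}\le2M_JH_JJ^{3/2}$. The update also gives $\sum_{j\le J}S_j\le\beta N_J+Q_{J+1}$. On every run, therefore,
$$
T_N\le(1+\beta)N+3M_{J+1}H_{J+1}J^{3/2},
$$
which is the second part of (6).

Finally, suppose that $W_N/N\ge r_N^*-\epsilon$ and $T_N/N\le1+\beta+\epsilon'$, with $\epsilon,\epsilon'\ge0$. Since $r_N^*\le w$, it follows that $W_N/T_N\ge r_N^*/(1+\beta)-\epsilon-w\epsilon'$. This proves competitiveness. Substituting $M_j=1$, $H_j=H$, $A_j=KL$, $\zeta_j=0$ and $J\le\sqrt{2N}$ proves (7). □

## C PROOF OF THEOREM 6.2

**Lemma C.1 (Repetition).** *Fix a policy and $\alpha$. Suppose that for some $\epsilon>0$, every finite task sequence has a strictly longer finite extension, of length $N$ say, on which*
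$$
\mathbb P\big(W_N/T_N\le\alpha r_N^*-\epsilon\big)\ge\epsilon.
$$
*Then the policy is not $\alpha$-competitive.*

*Proof.* Extend repeatedly to obtain one infinite sequence. By the reverse Fatou lemma, infinitely many of these events occur with probability at least $\epsilon$. □

Our extensions have length of order $n\to\infty$. A fixed prefix contributes bounded amounts to all rewards and times, so it changes each rate by $o(1)$. We absorb it in the error terms.

**Parameters.** Use $m=m_f$ for part 1 and $m=m_c$ for part 2, and write $\beta=\beta_*$. Let $x\in[1/4,1)$ be a maximizer in (3), as given by Lemma 4.2. Put
$$
v=m(x),\qquad f=\frac{\sqrt{xv}}{1+\sqrt{xv}},\qquad\ell=\frac{f+(1-f)xv}{f+(1-f)v},\qquad\theta=\frac{\ell}{1+\beta}.
$$
Direct substitution gives $f+(1-f)x=\sqrt{x/\beta}$. Since equality holds in (4),
$$
\ell=\beta\big(f+(1-f)x\big)=\sqrt{\beta x},\qquad\theta\le\frac{\sqrt x}{2}\le x.\tag{10}
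$$
Fix $\alpha>\alpha'>1/(1+\beta)$. Let $H$ be large, and put $y=H-1$ and $\delta=H^{-1/2}$. Below, $o(\cdot)$ refers to $n\to\infty$ with $H$ fixed.

**The tasks.** Phase 1 consists of $n_1=\lfloor fn\rfloor$ tasks of length $H$. Phase 2 consists of $n-n_1$ independent copies of a random length $Z$.

- In part 1, $Z=2$ with probability $1/4$ and $Z=5H$ otherwise.
- In part 2, $Z=1+y\xi$, where $\xi$ is exponential with rate $x$.

In both parts, $\mathbb P(Z\le H)=xv$ and $yv\le\mathbb E[(Z\wedge H)-1]\le yv+1$. Moreover,
$$
\mathbb P(Z\le b)\le\frac xy\,\mathbb E[(Z\wedge b)-1]\qquad\text{for all }b\in\mathcal B.\tag{11}
$$
In part 1, where $x=1/3$, this is checked directly for $b=1,H,\infty$. In part 2 it holds with equality.

Let $ns_1$ and $ns_2$ be the policy's total waiting times in the two phases. In phase 1 it earns at most $ns_1/y$. In phase 2, the reward of an epoch minus $x/y$ times its waiting time has nonpositive conditional mean by (11), and bounded conditional variance.

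By Chebyshev's inequality and the law of large numbers, there is an event $E$ of probability $1-o(1)$ on which both of the following hold:

- The policy earns at most $nxs_2/y+o(n)$ in phase 2.
- At the end of phase 2, the interrupt time $H$ has rate $\ell_H/y+o(1)$, where $\ell_H\to\ell$ as $H\to\infty$.

A *burst* after $n'$ tasks consists of $\lceil\delta n'\rceil$ tasks of length $1$. Consider three extensions, coupled on their common parts:

1. phase 1 followed by a burst;
2. both phases followed by a burst;
3. both phases alone.

We show that on $E$, for large $n$, the inequality $W_N/T_N\le\alpha'r_N^*$ holds at the end of at least one of them.

**The policy overspends.** Suppose that for $n'=n_1$ or $n'=n$, the waiting time $S$ in the first $n'$ tasks exceeds $\beta n'$. After the corresponding burst, $W_N\le S/y+\delta n'+o(n)$ and $T_N\ge n'+S$. Hence
$$
\frac{W_N}{T_N}\le\frac1y+\frac{\delta}{1+\beta}+o(1),\qquad r_N^*\ge\frac{\delta}{1+\delta}-o(1).
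$$
The quotient of these bounds is $(1+\delta)\big(\frac1{1+\beta}+\frac1{\delta y}\big)+o(1)$, which is below $\alpha'$ for large $H$.

**The policy keeps within the budget.** Otherwise $s_1\le\beta f$ and $s_1+s_2\le\beta$. By (10),
$$
\begin{aligned}
s_1+xs_2-\theta(1+s_1+s_2)&=(1-x)s_1+(x-\theta)(s_1+s_2)-\theta\\
&\le\beta\big(f+(1-f)x\big)-\theta(1+\beta)=0.
\end{aligned}
$$
At the end of phase 2, therefore, $W_N/T_N\le\theta/y+o(1)$ and $r_N^*\ge\ell_H/y-o(1)$. The quotient is below $\alpha'$ for large $H$, since $\theta/\ell_H\to1/(1+\beta)$.

**Conclusion.** In each case, $r_N^*$ is at least a positive constant $c_H$ that does not depend on $n$ or on the prefix. For large $n$, one of the three extensions thus satisfies $W_N/T_N\le\alpha r_N^*-(\alpha-\alpha')c_H$ with probability at least $1/4$. By averaging, this remains true for some fixed realization of phase 2. Lemma C.1 completes the proof. □

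## D PROOF OF THEOREM 6.3

**(1) Achievability for $K=1$.** Draw the interrupt times independently with $\mathbb P(B_n\ge b)=b^{-1/2}$ for $b\in\mathcal B$. Fix $b\in\mathcal B$. Given the task, the expected reward is at least $b^{-1/2}R_n\mathbb I_{\{X_n\le b\}}$. The expected duration is at most
$$
\int_0^{X_n\wedge H}t^{-1/2}dt=2\sqrt{X_n\wedge H}\le2\sqrt{H/b}\,(X_n\wedge b).
$$
The last step uses $\sqrt{X_n}\le X_n$ if $X_n\le b$, and $\sqrt H\le\sqrt{Hb}$ otherwise. The strong law for bounded martingale differences gives $W_N/T_N\ge r_N^{(1)}(b)/(2\sqrt H)-o(1)$ for each of the finitely many $b$.

**(2) Impossibility for $K=1$.** After any prefix, present $n$ tasks of length $H$ and reward $1$. Let $pn$ be the number that the policy completes.

If $p\ge\sqrt{2/H}$, consider appending $n$ tasks of length $1$ and reward $1$. The policy's rate is then at most $2/(pH)+o(1)$, while the interrupt time $1$ has rate $1/2-o(1)$.

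If $p<\sqrt{2/H}$, consider appending $\lceil Hn\rceil$ tasks of length $1$ and reward $0$. The policy's rate is then at most $p/H+o(1)$, while the interrupt time $H$ has rate $1/(2H)-o(1)$.

In both cases the quotient is at most $\sqrt{8/H}+o(1)$. One of the two cases has probability at least $1/2$. Choose its extension and apply Lemma C.1.

**(3) Achievability for $K\ge2$.** Run Exp3.P on the rewards alone in the blocks of Section 5, that is, with $\lambda_j=0$ and $M_j=1$. Almost surely, $W_N$ is at least the total reward of every static policy, up to $o(N)$. Every static policy takes time at least $N$, and $T_N\le HN$. This gives the fraction $1/H$.

**(4) Impossibility for $K\ge2$.** Fix $\alpha>\alpha'>4/H$. Choose an integer $\Gamma\ge4$ such that
$$
a=\alpha'\,\frac{1-1/\Gamma}{1+H/\Gamma}>\frac4H .
$$
Then $\kappa=aH/(aH-2)<2$, so we can fix $J$ with $a2^J>3\kappa^J$.

Let $n$ exceed the length of the prefix. Append phases $j=1,\dots,J+1$, where phase $j$ ends at epoch $N_j=\Gamma^jn$. Phase $j$ has at least $(1-1/\Gamma)N_j\ge2^jn$ epochs. Arm 1 is active in odd phases and arm 2 in even phases. In phase $j$, the active arm has tasks of length $H$ with equal rewards summing to $2^jn$. All other arms have tasks of length $1$ and reward $0$.

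At epoch $N_{j+1}$, the arm that was active in phase $j$, used with interrupt time $H$, has earned at least $2^jn$ in time at most $HN_j+N_{j+1}$. Hence
$$
r^*_{N_{j+1}}\ge\frac{2^jn}{(1+H/\Gamma)N_{j+1}}.\tag{12}
$$

Write $U_j=W_{N_j}$, and suppose that the policy's rate is at least $\alpha'r^*_{N_{j+1}}$ at epoch $N_{j+1}$ for every $j=1,\dots,J$. Its elapsed time satisfies
$$
T_{N_{j+1}}\ge N_{j+1}\qquad\text{and}\qquad T_{N_{j+1}}\ge H\Big(1-\frac1\Gamma\Big)N_{j+1}\,\frac{U_{j+1}-U_j}{2^{j+1}n}.
$$
Combined with (12), these give
$$
U_{j+1}\ge a2^jn\qquad\text{and}\qquad U_{j+1}\ge\frac{aH}{2}\,(U_{j+1}-U_j).
$$
The second inequality says that $U_{j+1}\le\kappa U_j$. Since $U_1\le3n$, we get $a2^Jn\le U_{J+1}\le3\kappa^Jn$, contradicting the choice of $J$.

Thus every run falls below the fraction $\alpha'$ at one of these $J$ epochs, and at some fixed one of them with probability at least $1/J$. The bounds (12) are positive and do not depend on $n$, so Lemma C.1 applies. □

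## REFERENCES

[1] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. 2002. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32, 1.

[2] S. R. Balseiro and Y. Gur. 2019. Learning in repeated auctions with budgets: Regret minimization and equilibrium. *Management Science* 65, 9.

[3] V. Bengs and E. Hüllermeier. 2020. Multi-armed bandits with censored consumption of resources. arXiv:2011.00813.

[4] S. Bubeck and N. Cesa-Bianchi. 2012. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning* 5, 1.

[5] M. Castiglioni, A. Celli, and C. Kroer. 2022. Online learning with knapsacks: The best of both worlds. In *ICML*.

[6] S. Cayci, A. Eryilmaz, and R. Srikant. 2019. Learning to control renewal processes with bandit feedback. *Proc. ACM Meas. Anal. Comput. Syst.* 3, 2, Article 43.

[7] S. Cayci, A. Eryilmaz, and R. Srikant. 2020. Continuous-time multi-armed bandits with controlled restarts. arXiv:2007.00081.

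[8] M. Gagliolo and J. Schmidhuber. 2007. Learning restart strategies. In *IJCAI*.

[9] N. Immorlica, K. A. Sankararaman, R. Schapire, and A. Slivkins. 2022. Adversarial bandits with knapsacks. *Journal of the ACM* 69, 6.

[10] J. Karamata. 1948. Inégalités relatives aux quotients et à la différence de $\int fg$ et $\int f\int g$. *Publications de l'Institut Mathématique (Beograd)* 2.

[11] M. Luby, A. Sinclair, and D. Zuckerman. 1993. Optimal speedup of Las Vegas algorithms. *Information Processing Letters* 47, 4.

[12] S. Mannor and N. Shimkin. 2008. Regret minimization in repeated matrix games with variable stage duration. *Games and Economic Behavior* 63, 1.

[13] S. Mannor, J. N. Tsitsiklis, and J. Y. Yu. 2009. Online learning with sample path constraints. *Journal of Machine Learning Research* 10.

[14] M. J. Neely. 2010. Universal scheduling for networks with arbitrary traffic, channels, and mobility. In *IEEE CDC*.

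[15] M. Streeter and D. Golovin. 2008. An online algorithm for maximizing submodular functions. In *NIPS*.
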